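# Collective Oscillations and Chaos of the Mean Activity on Sparse Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory describes a neural network on a sparse directed graph through an equation for the path-probability of one neuron. We ask whether the mean activity $m(t)$ of its exact solution can keep moving when the neurons are identical tanh units and the couplings are i.i.d. We prove that $m(t)$ decays exponentially below a Kesten–Stigum threshold, which covers Gaussian parameters at which aperiodic oscillations have been reported. We then construct coupling distributions, for Poisson indegrees, under which $m(t)$ never settles. With two inhibitory strengths, it oscillates forever for an interval of initial values. With another distribution, the choice of a single initial value makes it trace any slow signal of a given amplitude that starts at zero, up to prescribed errors in value and clock rate. This yields topological chaos. Both constructions also hold for all times on large Erdős–Rényi graphs, with high probability. They use a large finite mean degree and widely separated couplings, and the amplitude is small but independent of the system size.

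***Introduction.*** The neural network model of Sompolinsky, Crisanti and Sommers [1] consists of $N$ currents obeying

$$\dot x_i=-x_i+\sum_{j=1}^N A_{ij}\tanh x_j . \tag{1}$$

Metz [2] derived the dynamical mean-field theory of such equations on sparse directed networks, and Ref. [3] extends it to reciprocal edges. In the numerical solution of Ref. [2], the mean current $m(t)$ oscillates aperiodically in the chaotic phases, and its temporal variance serves as an order parameter.

This observation raises a question. Chaos of single neurons does not imply motion of their average, since incoherent fluctuations cancel as $N\to\infty$. Can the exact $m(t)$ oscillate, or be chaotic, in one population with i.i.d. couplings?

The usual approximations suggest that it cannot. If all couplings are weak, the limit is a scalar autonomous equation (see the review [4]). If Eq. (1) is linearized at zero, $m(t)$ is a single exponential for every coupling distribution.

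The mechanisms for collective motion known to us use further ingredients. In rate networks these are excitatory and inhibitory populations [5,6], modules [7], or an added low-rank structure [8,9]. In particular, low-rank networks with several populations can approximate arbitrary vector fields [9]. Collective motion also occurs on unstructured sparse graphs when the nodes are oscillators or spiking neurons [10,11].

In this Letter we answer the question for Eq. (1). We give a condition under which $m(t)\to0$, and we prove that suitable i.i.d. couplings produce sustained oscillations and topological chaos. The examples combine many weak couplings with a few strong ones, an architecture studied for spiking networks in Ref. [12]. All proofs are in the Supplemental Material.

***Sparse directed networks.*** The indegree distribution $p_{\mathrm{in},k}$ has finite mean $c$. The couplings are i.i.d. with law $p_J$, mean $\mu_J$ and finite variance $\sigma_J^2$. The initial values are i.i.d. and integrable. The path-probability equation of Ref. [2] requires that the solution of

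$$\dot x=-x+\sum_{j=1}^{k}J_j\tanh x_j(t) \tag{2}$$

have the same law as each input path $x_j$. Here $k\sim p_{\mathrm{in},k}$, and $k$, $x(0)$, the $J_j$ and the $x_j$ are independent. We write

$$m(t)=\langle x(t)\rangle,\qquad r(t)=\langle\tanh x(t)\rangle .$$

As in Ref. [2], $M$ and $\Delta^2$ are the temporal mean and variance of $m(t)$.

We also consider *finite networks*. Each ordered pair of distinct nodes independently carries an edge with probability $c/N$, with weight drawn from $p_J$. Brackets then denote the average over nodes. "With high probability" refers to $N\to\infty$ at fixed $c$ and $p_J$.

***Decay of the mean activity.*** Define the asymmetry of the couplings by

$$\Theta=\sup_{\psi\ \mathrm{odd}}\frac{\langle\psi(J)\rangle^2}{\langle\psi(J)^2\rangle}. \tag{3}$$

**Theorem 1.** *If $c\,\Theta<1$, the solution of Eq. (2) satisfies $|m(t)|\le Ce^{-\kappa t}$ for some $C,\kappa>0$. Hence $M=\Delta=0$.*

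Ref. [2] associates the onset of nonzero mean activity in the chaotic regime with the gap-gapless line $c=1+\sigma_J^2/\mu_J^2$. That line results from keeping only $\psi(J)=J$ in Eq. (3). For couplings $\pm J_0$ this choice is optimal, so Theorem 1 covers exactly the region $c<1+\sigma_J^2/\mu_J^2$. For Gaussian couplings it covers at least $c\le\sigma_J^2/\mu_J^2$.

Figure 4(a) of Ref. [2] has $c=2.5$ and $\sigma_J^2/\mu_J^2=36$. The persistent oscillations shown there are therefore absent from the exact $m(t)$, and presumably reflect the finite population of paths. This does not exclude chaos of individual neurons.

***Reduction to three collective variables.*** Fix $g\ne0$ and a finitely supported measure $\rho=\sum_l\rho_l\delta_{\alpha_l}$ with $\rho_l>0$. For a large parameter $B$, take Poisson indegrees and define $c$ and $p_J$ by

$$c\,p_J=c_w\,\delta_{g/c_w}+\frac1B\sum_l\rho_l\,\delta_{B\alpha_l},\qquad c_w=B^{12}. \tag{4}$$

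The first term describes *weak* edges and the second *strong* edges. Put

$$\beta=\sum_l\rho_l\alpha_l,\qquad F(u)=\sum_{l,l'}\rho_l\rho_{l'}\tanh(\alpha_l\alpha_{l'}u), \tag{5}$$

so that $c\mu_J=g+\beta$. Let $\mathsf K\phi(t)=\int_0^te^{-(t-s)}\phi(s)\,ds$. Given $a\in\mathbb R$, define

$$z=B^2\left(ae^{-t}+g\,\mathsf Kr\right),\qquad w=\mathsf Kz,\qquad u=\mathsf Kw. \tag{6}$$

**Theorem 2.** *For each $g,\rho$ and $R>0$ there is $C$ such that the following holds for all large $B$. If $\langle|x(0)-a|\rangle\le B^{-6}$, then for as long as $|z|\le R$ the solution of Eq. (2) satisfies*

$$\dot z=-z+g\,[z+\beta w+F(u)]+e_1,\qquad \dot w=-w+z,\qquad \dot u=-u+w, \tag{7}$$

$$B^2m=(1+\beta/g)\,z-(\beta/g)\,z(0)e^{-t}+e_2, \tag{8}$$

*with $|e_1(t)|,|e_2(t)|\le C/B$. With high probability, the same holds on the finite network, simultaneously for all such initial states and times.*

The mechanism is saturation. Most neurons receive no strong edge and follow the common field $z/B^2$. A fraction of order $B^{-n}$ receives it through a chain of $n$ strong edges, which filters it $n$ times and amplifies it by a factor of order $B^n$. Without saturation, all chain lengths would contribute at the same order and sum to a first-order response. Saturation cuts this series at $n=2$ and leaves a third-order feedback loop. Its nonlinearity can be prescribed.

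**Lemma 1.** *Given $\beta_*\in\mathbb R$ and a continuous odd function $F_*$ on $[-R,R]$, one can choose $\rho$ so that $\beta=\beta_*$ and $F$ is uniformly as close to $F_*$ as desired.*

***Oscillations and chaos.*** The first application uses inhibition alone.

**Theorem 3.** *There are a Poisson ensemble whose couplings take two negative values, a nondegenerate interval $I$, and constants $m_0,T,\delta_0>0$ with the following property. If $a\in I$ and $\langle|x(0)-a|\rangle\le\delta_0$, then $m$ rises above $m_0$ and falls below $-m_0$ in every window $[t,t+T]$ with $t\ge T$. The property holds for Eq. (2) and, with high probability, for the finite network.*

Since $\dot m$ is bounded, $\Delta$ stays away from zero. In the linearized model, the same ensemble gives the damped equation $\dot m=-(1+c|\mu_J|)m$.

Our main result shows that one fixed ensemble can produce arbitrary slow signals.

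**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are a Poisson ensemble with finitely supported $p_J$ and constants $m_0,\gamma>0$ with the following property. For every 1-Lipschitz function $h:[0,\infty)\to[-1,1]$ with $h(0)=0$, some uniform initial condition $x(0)=a\in(0,1)$ gives*

$$\left|\frac{m(t)}{m_0}-h\big(\gamma\tau(t)\big)\right|\le\varepsilon\qquad\text{for all }t\ge0, \tag{9}$$

*for some piecewise linear $\tau$ with $\tau(0)=0$ and $|\dot\tau-1|\le\varepsilon$. The property holds for Eq. (2). With high probability it holds for the finite network, simultaneously for all $h$, with $a$ and $\tau$ depending on the network. Moreover,*

$$\mu_J>0,\qquad c(\mu_J^2+\sigma_J^2)>1,\qquad c<1+\sigma_J^2/\mu_J^2 . \tag{10}$$

To see that this implies chaos, take $\varepsilon=1/10$. Let $h$ be a train of triangular pulses of width 2 and arbitrary heights $s_1,s_2,\ldots\in\{\pm1\}$. The signs can be read from any signal within $1/5$ of $h(\gamma\tau)$: record its sign whenever its modulus first reaches $3/4$ after having been at most $1/4$.

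Hence there are $2^n$ initial values whose mean activities differ pairwise by at least $m_0/10$ before time $3n/\gamma$. Two of these values lie within $2^{1-n}$ of each other. The mean activity thus has positive entropy and exponential sensitivity to the initial value.

The inequalities (10) place this ensemble in the region that the moment criteria of Ref. [2] assign to chaos with $M=0$. Yet $m(t)$ can remain near $m_0$ forever, and if $h$ has plateaus of rapidly increasing length, its time average fails to converge. The first two moments of $p_J$ therefore do not determine the phase.

***Conclusions.*** Identical first-order neurons with i.i.d. couplings can sustain collective oscillations and topological chaos, without delays or imposed structure. Such motion requires $c\,\Theta\ge1$.

Our examples have a very large mean degree. Their amplitude is of order $B^{-2}$, as is the current of a typical neuron. The oscillations of Theorem 3 are robust to the initial state, but we do not prove that the chaotic initial values of Theorem 4 have positive measure. Whether the exact $m(t)$ can oscillate for Gaussian couplings with $c\,\Theta\ge1$ also remains open.

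---

# Supplemental Material

## I. Introduction

We realize Eq. (2) on a Galton–Watson tree with offspring law $p_{\mathrm{in},k}$, with edges directed towards the root:

$$x_i=x_i(0)e^{-t}+\sum_{j\to i}J_{ij}\,\mathsf K\tanh x_j . \tag{S1}$$

Let $b=c\langle|J|\rangle$. Changing the paths in generation $n\ge1$ changes the root path by at most $2(bt)^n/n!$ in expected supremum norm on $[0,t]$. Hence iteration converges, and the law of the root path is the unique solution of Eq. (2).

For uniform initial values $a,a'$, Gronwall's inequality bounds the mean distance between the solutions by $|a-a'|e^{bt}$. Thus $r,z,w,u$ are jointly continuous in $(a,t)$, as they are on a finite network. Averaging Eq. (S1) gives

$$m=m(0)e^{-t}+c\mu_J\,\mathsf Kr. \tag{S2}$$

Section II proves Theorem 1, and Sec. III proves Theorem 2 and Lemma 1. Sections IV and V prove Theorems 3 and 4. We repeatedly use that $\mathsf K$ does not increase supremum norms on $[0,t]$.

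## II. The Kesten–Stigum bound

We apply to paths the $\chi^2$ method from reconstruction on trees [13,14]. Lemma 2 is a version of its standard inequalities.

Let $X$ be a random number, path, or tuple of these. Let $\bar P$ be the average of the laws of $X$ and $-X$. The law of $X$ is $(1+\theta)\bar P$, where $\theta$ is odd and $|\theta|\le1$. For odd $\psi$, we have $\langle\psi\rangle=\int\psi\theta\,d\bar P$ and $\langle\psi^2\rangle=\int\psi^2d\bar P$. Therefore, with $0/0=0$,

$$\chi(X):=\sup_{\psi\ \mathrm{odd}}\frac{\langle\psi(X)\rangle^2}{\langle\psi(X)^2\rangle}=\int\theta^2d\bar P\le1 .$$

In particular $\Theta=\chi(J)$.

**Lemma 2.** *Odd maps do not increase $\chi$, and $\chi$ is convex under mixtures. For independent variables, $\chi(JX)\le\chi(J)\chi(X)$ and $\chi(X_1,X_2)\le\chi(X_1)+\chi(X_2)$.*

*Proof.* The first claim follows from the definition. For a mixture with weights $p_k$, Cauchy–Schwarz gives

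$$\Big|\sum_kp_k\langle\psi\rangle_k\Big|^2\le\Big(\sum_kp_k\chi_k\Big)\Big(\sum_kp_k\langle\psi^2\rangle_k\Big).$$

The function $\psi(JX)$ is odd in each argument. Its mean is therefore $\iint\psi\,\theta_J\theta_X\,d\bar P_Jd\bar P_X$, and Cauchy–Schwarz gives the product bound.

Finally,

$$\chi(X_1,X_2)=\iint\frac{(\theta_1+\theta_2)^2}{1+\theta_1\theta_2}\,d\bar P_1d\bar P_2 .$$

Put $S=\theta_1^2+\theta_2^2\le2$ and $P=\theta_1\theta_2$. If $|P|<1$, averaging the integrand over the sign of $\theta_2$ gives $(S-2P^2)/(1-P^2)\le S$. If $|P|=1$, the average is $1\le S$. ∎

*Proof of Theorem 1.* Let $x^{(n)}$ be the root path when the initial values in generations $0,\dots,n-1$ are replaced by zero. For $n\ge1$,

$$x^{(n)}\overset{d}{=}\sum_{j=1}^kJ_j\,\mathsf K\tanh x_j^{(n-1)} .$$

Lemma 2 gives $\chi(x^{(n)})\le(c\Theta)^n$, so $|\langle\tanh x^{(n)}(t)\rangle|\le(c\Theta)^{n/2}$.

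The error $D_n(t)=\langle|x(t)-x^{(n)}(t)|\rangle$ obeys $D_0=0$ and $D_n\le\langle|x(0)|\rangle e^{-t}+b\,\mathsf KD_{n-1}$. Hence

$$D_n(t)\le\langle|x(0)|\rangle\,e^{-t}\sum_{l<n}\frac{(bt)^l}{l!}\le\langle|x(0)|\rangle\,(2+2b)^ne^{-t/2}.$$

Take $n=\lfloor t/(4\log(2+2b))\rfloor$. Then $|r(t)|\le(c\Theta)^{n/2}+D_n(t)$ decays exponentially. By Eq. (S2), so does $m(t)$. ∎

For Gaussian couplings, $\theta(J)=\tanh(\mu_JJ/\sigma_J^2)$. With $\nu=\mu_J/\sigma_J\ne0$ and $Z$ standard normal,

$$\Theta=\langle\theta(J)\rangle=\langle\tanh(\nu^2+\nu Z)-\tanh(\nu Z)\rangle<\nu^2 .$$

Thus $c\le\sigma_J^2/\mu_J^2$ implies $c\Theta<1$. If $\mu_J=0$, then $\Theta=0$.

## III. Derivation of the reduced equations

In this section, implied constants depend only on $g,\rho,R$. Put $y=z/B^2$, and write $j\Rightarrow i$ for a strong edge. On the tree and on a finite network,

$$x_i=y+\xi_i+\sum_{j\Rightarrow i}J_{ij}\,\mathsf K\tanh x_j, \tag{S3}$$

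where

$$\xi_i=(x_i(0)-a)e^{-t}+g\,\mathsf K\Big[\frac1{c_w}\sum_{j\to i\ \mathrm{weak}}\tanh x_j-r\Big].$$

In both settings we will show that

$$\sup_{t\ge0}\,\langle|\xi(t)|\rangle=O(B^{-6}). \tag{S4}$$

### A. The path-probability equation

On the tree, the sum over weak edges is compound Poisson. The square bracket has mean zero and variance at most $1/c_w$, which proves Eq. (S4).

Let $\mathcal T_i$ consist of all strong directed paths ending at $i$. It is a Poisson Galton–Watson tree with mean offspring $\lambda=\sum_l\rho_l/B$. It has three or more edges with probability $O(B^{-3})$.

For the other shapes, let $\tilde x_i$ solve Eq. (S3) on $\mathcal T_i$, with the same $y$ and with $\xi=0$. As long as $|z|\le R$, we also have $|w|,|u|\le R$, and substitution gives the following table.

| Shape $\mathcal T$ | Probability $P(\mathcal T)$ | $\tilde x$ at the root |
|---|---|---|
| no edge | $e^{-\lambda}$ | $B^{-2}z$ |
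| one edge, label $l$ | $B^{-1}\rho_le^{-2\lambda}$ | $B^{-1}\alpha_lw+O(B^{-2})$ |
| chain, labels $l,l'$ | $B^{-2}\rho_l\rho_{l'}e^{-3\lambda}$ | $\alpha_l\alpha_{l'}u+O(B^{-1})$ |
| two edges into the root | $O(B^{-2})$ | $O(B^{-1})$ |

Summing over these shapes,

$$\sum_{\mathcal T}P(\mathcal T)\tanh\tilde x_{\mathcal T}=B^{-2}[z+\beta w+F(u)]+O(B^{-3}). \tag{S5}$$

Let $J_*=B\max_l|\alpha_l|$. On the same shapes,

$$|x_i-\tilde x_i|\le|\xi_i|+J_*\sum_{j\Rightarrow i}\mathsf K|\xi_j|+J_*^2\sum_{j'\Rightarrow j\Rightarrow i}\mathsf K^2|\xi_{j'}|. \tag{S6}$$

Since $J_*\lambda=O(1)$, the right side has mean $O(B^{-6})$. All larger shapes contribute $O(B^{-3})$ to $r$, because $|\tanh|\le1$. Therefore

$$r=B^{-2}[z+\beta w+F(u)]+O(B^{-3}). \tag{S7}$$

As $\dot z=-z+gB^2r$, this is Eq. (7). Equation (S2) gives

$$m=y+\beta\,\mathsf Kr+O(B^{-3}), \tag{S8}$$

and substituting $\mathsf Kr=(y-ae^{-t})/g$ yields Eq. (8).

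### B. Finite networks

We use two properties of the graph. Neither involves the state or the time.

*Weak edges.* The first is a standard cut-norm estimate [15]. Let $W$ be the adjacency matrix of the weak edges. For $s,s'\in\{\pm1\}^N$, the sum

$$\sum_{i\ne j}(W_{ij}-c_w/N)s_is'_j$$

has independent centered terms bounded by 1, and variance at most $Nc_w$. By Bernstein's inequality, it exceeds $4N\sqrt{c_w}$ with probability at most $e^{-3N}$.

Take a union bound over the $4^N$ pairs and use bilinearity. With high probability, every $\phi\in[-1,1]^N$ satisfies

$$\frac1N\sum_i\Big|\frac1{c_w}\sum_jW_{ij}\phi_j-\langle\phi\rangle\Big|\le\frac4{\sqrt{c_w}}+\frac1N .$$

Taking $\phi_j=\tanh x_j(t)$ proves Eq. (S4).

*Strong edges.* A *cluster* is a connected component of the strong edges, ignoring directions. Call it *good* if it is a tree with at most three edges.

We use the local convergence of Erdős–Rényi graphs with independent edge marks [16]. The fraction of nodes with any given finite rooted cluster converges in probability to its probability under a Poisson branching process. In this process each node has Poisson$(\rho_l/B)$ new edges of label $l$ in each direction. Also, the number of strong edges divided by $N$ converges to $\lambda$. Hence, with high probability:

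1. Only $O(NB^{-4})$ nodes and strong edges lie outside good clusters.
2. For each shape in the table, $N[P(\mathcal T)+O(B^{-4})]$ nodes have $\mathcal T_i=\mathcal T$.
3. For each such shape, $N[\rho_lP(\mathcal T)/B+O(B^{-4})]$ strong edges of label $l$ have a source with $\mathcal T_j=\mathcal T$. The remaining strong edges number $O(NB^{-4})$.

Sum Eq. (S6) over the nodes of good clusters whose shapes are in the table. Each $\xi_j$ occurs a bounded number of times, so Eq. (S4) bounds the sum by $O(NB^{-4})$. The same bound holds when we sum over sources of strong edges.

Properties 1 and 2, with Eq. (S5), now give Eq. (S7). Strong couplings are $O(B)$, so properties 1 and 3 give

$$\frac1N\sum_{j\Rightarrow i}J_{ij}\tanh x_j=\beta\sum_{\mathcal T}P(\mathcal T)\tanh\tilde x_{\mathcal T}+O(B^{-3})=\beta r+O(B^{-3}),$$

where the first sum runs over all strong edges. Averaging Eq. (S3) gives Eq. (S8). This completes the proof of Theorem 2. ∎

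### C. Choice of the couplings

*Proof of Lemma 1.* The closed span of the functions $\tanh(\alpha u)$ in $C[-R,R]$ contains their $\alpha$-derivatives at zero. No odd Taylor coefficient of $\tanh$ vanishes, so it contains all odd polynomials, and hence $F_*$.

Approximate $F_*$ by a finite sum $\sum_l\nu_l\tanh(b_lu)$. Absorbing signs into $b_l$, we may assume $\nu_l>0$. For small $\epsilon$, put

$$\rho=\epsilon\,\delta_{\epsilon^{-2}}+\frac1{2\epsilon}\sum_l\nu_l\,\delta_{\epsilon^2b_l}+\epsilon^2\delta_{\alpha_*}.$$

In Eq. (5), the cross terms between the first two parts give exactly $\sum_l\nu_l\tanh(b_lu)$. Each of these parts paired with itself gives $O(\epsilon^2)$. The terms involving the last atom give $O(\epsilon)$, uniformly in $\alpha_*$. Choose $\alpha_*$ so that $\beta=\beta_*$. ∎

The remaining sections use only Theorem 2, Lemma 1 and continuity in $(a,t)$. They therefore apply both to Eq. (2) and to finite networks.

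## IV. Oscillations in an inhibitory network

Take $\rho=\varrho\,\delta_{-1}$ and $g=-G/\varrho^2$, with $G>0$ and $\varrho\ge1$. Both couplings in Eq. (4) are negative. Equation (7) becomes a perturbed feedback loop of Goodwin type [17],

$$\dot z=-z-G\tanh u+\tilde e,\qquad\dot w=-w+z,\qquad\dot u=-u+w, \tag{S9}$$

with $|\tilde e|\le2GR/\varrho+C/B$. For fixed $G$ and $R$, this error is arbitrarily small if we take first $\varrho$ and then $B$ large.

*The unperturbed cycle.* For $\tilde e=0$, the eigenvalues at the origin solve $(1+\Lambda)^3=-G$. At $G=8$ a pair crosses the imaginary axis at $\pm i\sqrt3$, while the third eigenvalue is $-3$.

There are no quadratic terms. For $u=U+\bar U$, the resonant part of $\tanh u$ through third order is $U(1-|U|^2)$. The cubic coefficient of the normal form is therefore

$$-G\,\frac{d\Lambda}{dG}=-\frac{1+i\sqrt3}3 .$$

Its real part is negative, so the Hopf bifurcation is supercritical [18].

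Fix $G$ slightly above 8. An asymptotically stable cycle $\Gamma$ then attracts all points near the origin, apart from the origin's one-dimensional stable manifold. That manifold is tangent to $(z,w,u)=(G^{2/3},-G^{1/3},1)$. Hence the basin contains $\{(\zeta,0,0):\zeta\in I'\}$ for some compact nondegenerate interval $I'$. Set $I=B^{-2}I'$.

The coordinate $z$ changes sign on $\Gamma$. Otherwise $u$ would have the same sign as $z$, contradicting the period average $\bar z=-G\,\overline{\tanh u}$.

*Persistence.* Choose $z_0>0$ and $0<\epsilon<\min(1,z_0)$ so that the closed $2\epsilon$-neighborhood $V$ of $\Gamma$ has two properties. It lies in the basin, and every unperturbed solution from $V$ reaches both $z>2z_0$ and $z<-2z_0$ within one period.

Let $Q$ be the union of $V$ and the initial segment. By compactness and asymptotic stability, there is $T_1$, longer than the period, after which all unperturbed solutions from $Q$ stay within $\epsilon$ of $\Gamma$. Choose $R$ so that they always satisfy $|z|\le R-1$.

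For small $\tilde e$, Gronwall's inequality keeps perturbed solutions from $Q$ within $\epsilon$ of unperturbed ones for time $2T_1$. They keep $|z|<R$ and lie in $V$ during $[T_1,2T_1]$. Restarting at multiples of $T_1$ shows that they remain in $V$ forever.

Thus $z$ passes above $z_0$ and below $-z_0$ in every late window of length $T_1$. Since $1+\beta/g=1+\varrho^3/G>1$, Eq. (8) proves Theorem 3 for large $B$, with $m_0=z_0/(2B^2)$ and $\delta_0=B^{-6}$. ∎

## V. Tracing arbitrary signals

We construct a chain of saddle-foci along which $u$ can perform any prescribed walk. The mechanism is Shilnikov's, in a piecewise linear form [19,20]. The selection of orbits is a topological horseshoe argument [21], which we give in full because the error in Eq. (7) depends on the whole history.

### A. Passage through one cell

Call $|u-k|<1/2$ *cell* $k$, for $k\in\mathbb Z$, and put $f(u)=2(u-k)$ there. Let $f_\delta$ be the continuous odd function obtained by linear interpolation within distance $\delta$ of the half-integers. A *$\delta$-solution* is a $C^3$ function satisfying

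$$|\dddot u+\dot u-f_\delta(u)|\le\delta. \tag{S10}$$

In agreement with Eq. (7), we write $z=u+2\dot u+\ddot u$. In cell $k$ define

$$v=\tfrac14[\ddot u+\dot u+2(u-k)],\qquad q=u-k-v .$$

The exact equation $\dddot u+\dot u=f(u)$ splits into $\dot v=v$ and $\ddot q+\dot q+2q=0$. The second equation has decay rate $1/2$ and frequency $\omega=\sqrt7/2$.

Given a small $\eta>0$, an *admissible entry* into cell $k$ in direction $s=\pm1$ is a state

$$(u,\dot u,\ddot u)=\left(k-\tfrac s2,\ \tfrac s2+d_1,\ \tfrac s2+d_2\right),\qquad|d_1|,|d_2|\le\eta^{1/3}.$$

Its unstable coordinate is $v_0=(d_1+d_2)/4$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every small $\eta$, some $\delta>0$ has the following property. Let a $\delta$-solution start from either*

*(i) an admissible entry into cell $k$ with $e^{-6}\eta\le|v_0|\le\eta$, or*

*(ii) the state $(0,0,4v_0)$ in cell $k=0$, with $e^{-6}\eta^{1/3}\le v_0\le\eta^{1/3}$.*

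*Then it stays in cell $k$ for $0<t<T$, and at time $T$ it enters cell $k+\operatorname{sgn}v_0$ admissibly. Moreover,*

$$\big|T+\log(2|v_0|)\big|\le\tfrac14,\qquad|z-k|\le C_0\ \text{ on }[0,T].$$

*The unstable coordinate $v_1$ of the new entry satisfies $\pm v_1>\eta$ whenever $\cos(\omega T+\varphi)=\pm1$. The phase $\varphi$ depends only on $s$ in case (i), and is a constant in case (ii).*

*Proof.* Consider first the exact equation, whose solution is $u-k=v_0e^t+q(t)$. In case (i), $q=sq_*+O(\eta^{1/3}e^{-t/2})$ together with two derivatives, where

$$q_*(t)=e^{-t/2}\left(-\tfrac12\cos\omega t+\tfrac1{4\omega}\sin\omega t\right).$$

We have $|q_*(t)|<1/2$ for all $t>0$. For $t\le1$, the two terms have opposite signs and each is smaller than $1/2$ in modulus. For $t\ge1$, we have $|q_*|\le\sqrt{2/7}\,e^{-1/2}<1/2$.

In case (ii), $q=v_0q_0$, where $q_0$ is the damped oscillation with $q_0(0)=\dot q_0(0)=-1$.

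Choose an absolute time $t_*$ after which $|q|,|\dot q|\le1/10$. On $[0,t_*]$, the function $u-k$ is $C^1$-close to $sq_*$ or to zero when $\eta$ is small. Since $\dot q_*(0)=1/2$, the solution stays inside the cell on $(0,t_*]$.

Afterwards $|v|$ grows until the solution reaches the boundary. This happens on the side $s'=\operatorname{sgn}v_0$, at a time $T$ with $0.4\le|v_0|e^T\le0.6$. In both cases $q$ and its first two derivatives are then $O(\sqrt\eta)$. From $v_0e^T=s'/2-q(T)$ we obtain

$$T=-\log(2|v_0|)+O(\sqrt\eta).$$

The new entry has deviations $d_1=\dot q(T)-q(T)$ and $d_2=\ddot q(T)-q(T)$. These are $O(\sqrt\eta)$, so it is admissible. Its unstable coordinate is

$$v_1=\tfrac14(\ddot q+\dot q-2q)(T)=-q(T)=\sqrt\eta\,\big[L\cos(\omega T+\varphi)+O(\eta^{1/3})\big],$$

where $L$ lies between two positive absolute constants. Also $v$, $q$ and their derivatives are bounded by absolute constants on $[0,T]$. For small $\eta$, all conclusions therefore hold with uniform margins.

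Now fix $\eta$ and let $\delta\to0$. The allowed initial states form a compact set, up to integer translations. Since $|\dddot u+\dot u|\le2$, any sequence of $\delta$-solutions has a subsequence converging in $C^2$ on bounded intervals.

The limit solves the exact equation while it is inside the cell. It starts inside, or enters with nonzero velocity, so it equals the exact solution up to the exit. The exit also has nonzero velocity. Hence the paths, first exit times and exit states converge to the exact ones, uniformly over the initial states. The conclusions persist for small $\delta$. ∎

### B. Realizing a prescribed walk

Fix a small $\eta$, the corresponding $\delta$, and an integer $H\ge1$. Put $T_0=-\log(2\eta)$ and $R=H+C_0+3$.

Choose $g=3$ and $\beta=-4/3$. Substituting $w=u+\dot u$ and $z=u+2\dot u+\ddot u$ in Eq. (7) gives

$$\dddot u+\dot u=3F(u)-2u+e_1 .$$

By Lemma 1, we can arrange $|3F(u)-2u-f_\delta(u)|\le\delta/2$ on $[-R,R]$. For large $B$, the function $u$ is then a $\delta$-solution as long as $|z|\le R$. Its initial state is $(0,0,\zeta)$, with $\zeta=B^2a$.

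The restriction $|z|\le R$ cannot fail during a passage covered by Lemma 3 with $|k|\le H+2$. If $|z|$ reached $R$, we could continue $u$ from that time as a $\delta$-solution, and the lemma would give $|z|<R$.

Let $k_0=0,\ k_1=1,\ k_2,\ldots$ be any walk with steps $\pm1$ and $|k_n|\le H+2$. We construct nested compact intervals $I_n$ of values of $\zeta$ with three properties:

- For $\zeta\in I_n$, the solution visits the cells $k_0,\dots,k_{n+1}$ in order, through passages covered by Lemma 3.
- The entry times $t_1,\dots,t_{n+1}$ and the entry states are continuous on $I_n$. We put $t_0=0$.
- At time $t_n$, the modulus of the unstable coordinate covers the whole range allowed in the corresponding case of Lemma 3.

Continuity of each new entry time follows from joint continuity in $(\zeta,t)$. Indeed, the solution is strictly inside a cell between crossings, and each crossing has nonzero velocity.

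Start with $I_0=[4e^{-6}\eta^{1/3},4\eta^{1/3}]$. Given $I_n$, the duration $t_{n+1}-t_n$ covers an interval of length at least $11/2>2\pi/\omega$. By Lemma 3, the unstable coordinate at the next entry takes values above $\eta$ and below $-\eta$. By continuity, it maps some compact subinterval $I_{n+1}$ onto

$$(k_{n+2}-k_{n+1})\,[e^{-6}\eta,\eta].$$

Lemma 3 then gives the three properties for $I_{n+1}$.

For $\zeta\in\bigcap_nI_n$, the solution performs the whole walk. It satisfies

$$|z(t)-k_n|\le C_0\ \text{ on }[t_n,t_{n+1}],\qquad t_1\le T_0,\qquad T_0-1\le t_{n+1}-t_n\le T_0+7\quad(n\ge1). \tag{S11}$$

### C. Proof of Theorem 4

Given $h$, put $h_n=Hh(n/H)$, so that $|h_{n+1}-h_n|\le1$. Set $k_0=0$ and $k_1=1$. For $n\ge1$, step upwards if $k_n\le h_{n+1}$, and downwards otherwise. By induction $|k_n-h_n|\le2$, and hence $|k_n|\le H+2$. Choose $\zeta$ realizing this walk, and set $a=\zeta/B^2\in(0,1)$.

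Define $\tau(0)=0$ and $\tau(t_n)=t_1+(n-1)T_0$ for $n\ge1$, with linear interpolation. For small $\eta$, Eq. (S11) gives $|\dot\tau-1|\le\varepsilon$. Put

$$\gamma=\frac1{HT_0},\qquad m_0=\frac{5H}{9B^2}.$$

On $[t_n,t_{n+1}]$ we have $|\tau/T_0-n|\le1$, so $|z-Hh(\gamma\tau)|\le C_0+3$. Equation (8) reads

$$\frac m{m_0}=\frac1H\left(z+\tfrac45\zeta e^{-t}+\tfrac95e_2\right).$$

The last two terms in parentheses total at most 1 in modulus. Thus Eq. (9) holds once $H\ge(C_0+4)/\varepsilon$. The parameters are chosen in the order $\eta,\delta,H,\rho,B$, and none depends on $h$.

Finally, $c\mu_J=g+\beta=5/3$, while $c(\mu_J^2+\sigma_J^2)\ge B\sum_l\rho_l\alpha_l^2$. For large $B$, the latter exceeds both 1 and $(c\mu_J)^2$. This gives Eq. (10). ∎
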